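# Shrinkage makes the Hosmer–Lemeshow test omnibus: goodness of fit along the logistic ridge path

Claude

*Autonomous unpublished manuscript*

**Abstract.** A grouped goodness-of-fit test sees a departure from the logistic model only through its average given the fitted index. A ridge penalty changes that index. We ask whether a departure can stay hidden at every penalty, and show that the answer depends on one integer, the index rank $r$ of the law of the $p$ covariates. If $r<p$, hidden departures exist at every parameter value. If $r=p$, then at almost every parameter value there are none: a single curve of indices detects everything that all directions together detect. The second case includes independent standardized covariates of which at most one is Gaussian, and every smooth positive density on a box. The cause is a transcendence property of the logistic function, which least squares and Poisson regression do not share. For bounded covariates of full index rank, one shrinkage-corrected Hosmer–Lemeshow test, with a growing number of groups and its textbook reference, has the correct asymptotic level and is consistent against every departure at those parameter values. A vanishing penalty achieves this if it tends to zero more slowly than every power of $n$, and fails at every polynomial rate.

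## 1 Introduction

An analyst who penalizes a clinical risk model has a path of fits, one for each penalty, and can check any of them. Ebrahim (2026) showed that shrinkage displaces the grouped residuals of the test of Hosmer and Lemeshow (1980), and corrected for the displacement. For a glaucoma model he reported the corrected test at four penalties and three group counts, obtained $p$-values from $0.014$ to $0.678$, and recommended publishing the whole table.

It is natural to read such a table as one test repeated under different settings. But the penalty also changes the order of the patients, so different rows use different groups and ask different questions. This paper determines how much those questions reveal when they are taken together.

### 1.1 The blind spot of a grouped test

Misfit that averages to zero among patients with the same fitted risk leaves no trace in groups formed from that risk. This limitation is well known (le Cessie and van Houwelingen, 1991), and the cumulative-residual test of Stute and Zhu (2002) shares it. It separates moderate from strong calibration in the hierarchy of Van Calster et al. (2016), and it underlies the decomposition of misfit by Ebrahim et al. (2026). Ebrahim (2026) accordingly states that the corrected test is not omnibus.

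Varying the penalty looks like a small improvement. The ridge directions form a curve in a sphere of dimension $p-1$. For least squares the curve is algebraic, and when $p\ge3$ some departures are hidden along all of it.

### 1.2 What the path can see

The logistic path behaves differently. Our main result, Proposition 2, gives a necessary and sufficient condition on the covariate law for the path to see every departure at almost every parameter value. When the condition fails, the result also measures how much the path sees. The condition is that, for some $b$, the regression curve of $x$ on $b^\top x$ spans $\mathbb R^p$ together with $b$. One non-zero determinant of moments is enough to verify it.

Section 2 defines the statistic and what it means for a departure to be visible. Section 3 states the classification, and Section 4 proves it. Section 5 turns it into a single test and compares that test with earlier omnibus tests.

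## 2 Visibility of a departure

### 2.1 Notation

The pairs $(x_i,y_i)\in\mathbb R^p\times\{0,1\}$ are independent copies of $(x,y)$, with $p\ge2$ fixed. Throughout, $x$ has mean zero, satisfies $E\exp(\epsilon\|x\|)<\infty$ for some $\epsilon>0$, and has a density $f$ that is bounded away from zero on some ball. The true risk $m(x)=E(y\mid x)$ is any measurable function with values in $(0,1)$.

Write $\sigma(u)=(1+e^{-u})^{-1}$ and $\tilde x=(1,x^\top)^\top$. The ridge estimate $\hat\theta_\lambda=(\hat\alpha_\lambda,\hat\beta_\lambda)$ maximizes the average logistic log-likelihood minus $\lambda\|\beta\|^2/2$. Our $\lambda$ is thus the per-observation penalty $\lambda_{\mathrm g}$ of Ebrahim (2026). With $q=Ey$ and $s=E(xy)$, the population version $\theta_\lambda$ is the unique solution of

$$
E\,\sigma(\alpha+\beta^\top x)=q,\qquad E\{x\,\sigma(\alpha+\beta^\top x)\}+\lambda\beta=s. \tag{1}
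$$

We call $\{\beta_\lambda:\lambda>0\}$ the *ridge path*. At $\lambda=0$ we obtain the pseudo-true parameter $\theta_0$. Put

$$
\pi_0(x)=\sigma(\theta_0^\top\tilde x),\qquad w=\pi_0(1-\pi_0),\qquad e=m-\pi_0 .
$$

The *departure* $e$ satisfies $E(\tilde xe)=0$, and the logistic model is correct exactly when $e=0$.

The map $\theta_0\mapsto(q,s)$ is the gradient of a smooth function with positive definite Hessian, and so is a diffeomorphism onto an open set. The path therefore depends on $m$ only through $\theta_0$. We assume $\beta_0\ne0$. By (1), this is equivalent to $s\neq0$, and to $\beta_\lambda\ne0$ for every $\lambda$.

We use one standard fact repeatedly.

**(M)** If $g\in L^2$ and the random vector $u$ has an exponential moment, then $E(g\mid u)=0$ if and only if $g$ is orthogonal to every polynomial in $u$.

It holds because $E\{g\exp(it^\top u)\}$ is analytic in a tube around the real space.

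### 2.2 The corrected statistic

In the notation of Ebrahim (2026), the estimated displacement is $UM^{-1}K\tilde\beta=U(\tilde\beta-\hat\beta)$, where $\tilde\beta$ is one Newton step from the ridge estimate towards the maximum likelihood estimate. That correction therefore keeps the ridge groups and moves the expected counts towards their maximum likelihood values. One step can leave a bias of order $n^{1/2}\lambda^2$, so we carry the correction to completion.

Let $\hat A_1,\dots,\hat A_G$ be the slabs that cut the sample into equal-frequency groups of $\hat\beta_\lambda^\top x$, and let $\check\pi_i=\sigma(\hat\theta_0^\top\tilde x_i)$. Define

$$
S_n(\lambda,G)=\sum_{g=1}^G\frac{\{\sum_{x_i\in\hat A_g}(y_i-\check\pi_i)\}^2}{\sum_{x_i\in\hat A_g}\check\pi_i(1-\check\pi_i)} . \tag{2}
$$

At $\lambda=0$ this is the classical statistic, up to the choice of denominator.

For any bounded non-random sequence of penalties, $\hat\theta_{\lambda_n}-\theta_{\lambda_n}=O_p(n^{-1/2})$. Indeed the score at $\theta_{\lambda_n}$ has that order, and the objective is concave with curvature locally bounded away from zero.

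For a slab or half-space $A$, write

$$
R_n(A)=n^{-1/2}\sum_i(y_i-\check\pi_i)1_A(x_i),\qquad
Z_n(A)=n^{-1/2}\sum_i\big[\{y_i-\pi_0(x_i)\}1_A(x_i)-E(e1_A)\big].
$$

These sets form a Vapnik–Chervonenkis class, so $Z_n$ is uniformly $O_p(1)$ and asymptotically equicontinuous. A Taylor expansion of $\check\pi_i$ gives, uniformly in $A$,

$$
R_n(A)=n^{1/2}E(e1_A)+Z_n(A)-E(w\tilde x1_A)^\top n^{1/2}(\hat\theta_0-\theta_0)+O_p(n^{-1/2}). \tag{3}
$$

### 2.3 Visible and hidden departures

We call $e$ *visible at $\lambda$* if $E(e\mid\beta_\lambda^\top x)\ne0$, and *hidden at $\lambda$* otherwise.

**Proposition 1.** *Fix $\lambda\ge0$. If $e=0$, then $S_n(\lambda,G)=O_p(1)$. In general $S_n(\lambda,G)/n$ converges in probability to a constant. The constant is zero for every $G$ if $e$ is hidden at $\lambda$, and positive for all large $G$ if $e$ is visible.*

*Proof.* The first claim follows from (3). The same expansion gives the limit $\sum_g\{E(e1_{A_g})\}^2/E(w1_{A_g})$, where the $A_g$ are the population groups of $\beta_\lambda^\top x$. Let $c(v)$ be the $v$-quantile of that index. The function $v\mapsto E[e1\{\beta_\lambda^\top x\le c(v)\}]$ is continuous, and it vanishes identically exactly when $e$ is hidden. Otherwise it is non-zero on an interval, and that interval contains a multiple of $1/G$ for all large $G$. ∎

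The question about the table is now precise. Can a non-zero departure be hidden at every penalty?

## 3 Detectable and undetectable departures along the path

### 3.1 The index rank

For $b\ne0$ let $L(b)$ be the span of $b$ and the vectors $E\{x(b^\top x)^k\}$, $k\ge1$. By (M),

$$
a\perp L(b)\iff a^\top b=0\ \text{ and }\ E(a^\top x\mid b^\top x)=0. \tag{4}
$$

Define the *index rank* of the covariate law as

$$
r=\max_{b\ne0}\dim L(b).
$$

By the characterization of Eaton (1986), $r=1$ exactly for spherical laws. The linearity condition of Li and Duan (1989), imposed in every direction, forces $r\le2$.

### 3.2 The classification

By a *form* we mean a homogeneous polynomial. Let $d_k(\theta_0)$ be the dimension of the span of the polynomials $(\beta_\lambda^\top x)^k$, $\lambda>0$. It counts the independent moments of degree $k$ on which the path checks the residuals. A single index checks one, and all directions together check $\binom{p+k-1}{k}$.

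**Proposition 2.** *There are a Lebesgue-null set $\mathcal N\subset\mathbb R^{p+1}$ and a function $h$, both depending only on the law of $x$, such that $d_k(\theta_0)\le h(k)$ for all $k$ and $\theta_0$, with equality whenever $\theta_0\notin\mathcal N$. For large $k$, $h(k)$ is a polynomial of degree $r-1$. Moreover:*

*(i) If $r=p$ and $\theta_0\notin\mathcal N$, no non-zero form vanishes on the ridge path. Every $g(x)\in L^2$ with $E(g\mid\beta_\lambda^\top x)=0$ for all $\lambda>0$ is zero. In particular, every non-zero departure is visible at some penalty.*

*(ii) If $r<p$, then for every $\theta_0$ there is a non-logistic risk $m$, with pseudo-true parameter $\theta_0$, whose departure is hidden at every $\lambda\ge0$.*

The exceptional set restricts only the finite-dimensional parameter. For $\theta_0$ outside it, (i) covers every departure, with no smoothness assumption.

Some exceptional set is unavoidable. If one covariate is independent of the others and has pseudo-true coefficient zero, then (1) keeps its coefficient at zero along the whole path.

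### 3.3 The index rank of common designs

**Proposition 3.**

*(a) For elliptical covariates with covariance $\Sigma$, $r=1$ if $\Sigma$ is a multiple of the identity, and $r=2$ otherwise.*

*(b) For independent covariates, $r=j+\min(2,v)$. Here $j$ is the number of non-Gaussian covariates and $v$ is the number of distinct variances among the Gaussian ones.*

*(c) If $x=Bz$, where $B$ is invertible and $z$ has independent coordinates of which at most one is Gaussian, then $r=p$.*

*(d) If $f$ is smooth on a closed box, positive at its vertices and zero outside it, then $r=p$.*

*Proof.* (a) The regression $E(x\mid b^\top x)$ is a multiple of $\Sigma b$, so $L(b)=\operatorname{span}(b,\Sigma b)$.

(b) Let $K$ be the cumulant generating function of $x$. A vector $a$ is orthogonal to all the moment vectors exactly when $a^\top\nabla K(tb)=0$ for small $t$. We may therefore replace the moment vectors by $c_k=(\kappa_{i,k+1}b_i^k)_{i\le p}$, $k\ge1$, where $\kappa_{i,k}$ is the $k$th cumulant of $x_i$.

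Let $J$ index the non-Gaussian covariates. A characteristic function that is the exponential of a polynomial is Gaussian (Marcinkiewicz, 1939), so each of these covariates has infinitely many non-zero cumulants. Choose distinct $k_i\ge2$, $i\in J$, with $\kappa_{i,k_i+1}\ne0$. In the determinant of $(\kappa_{i,k_l+1}b_i^{k_l})_{i,l\in J}$, different permutations give different monomials, and the identity has a non-zero coefficient. For generic $b$, the $c_k$ with $k\ge2$ therefore span exactly $\mathbb R^J$. Modulo that space, $b$ and $c_1$ span a space of dimension $\min(2,v)$.

(c) By the same argument, the moment vectors of $z$ span $\mathbb R^p$ for a generic direction, without the help of $b$. An invertible linear map preserves this property.

(d) Choose $b$ with non-zero coordinates and with distinct values $b^\top v$ at the vertices $v$. Suppose $a\perp L(b)$. Integrating by parts once in each coordinate and using the Riemann–Lebesgue lemma, we find as $t\to\infty$ that

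$$
0=(it)^p\,b_1\cdots b_p\int (a^\top x)f(x)\exp(itb^\top x)\,dx=\sum_v\pm(a^\top v)f(v)\exp(itb^\top v)+o(1).
$$

A trigonometric polynomial that tends to zero has zero coefficients. Thus $a^\top v=0$ at every vertex, and $a=0$. ∎

Gaussian covariates are therefore exceptional. Design A of Ebrahim (2026) has $r=1$, so in that design the penalty leaves the population groups unchanged. Truncating any Gaussian law to any box raises its index rank to $p$.

**Remark 1.** Proposition 2 depends on the logistic function. The least squares path $(\Sigma+\lambda I)^{-1}s$ is algebraic for every design. For Poisson regression on independent centred standard exponential covariates, the analogue of (1) reduces to $q\beta_i/(1-\beta_i)+\lambda\beta_i=s_i$. That path is algebraic although $r=p$. For $p\ge3$, a non-zero form vanishes on each of these paths.

**Remark 2.** Taking orthogonal complements in (i) shows that the finite sums $\sum_jg_j(\beta_{\lambda_j}^\top x)$ are dense in $L^2$. No recalibration of one fit can repair misfit among patients who share its score. Sums of transformed ridge fits, however, approximate the true risk whatever it is.

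## 4 Transcendence of the ridge path

### 4.1 Algebraic independence of logistic transforms

The central step turns a polynomial relation among logistic averages into a linear one. Since $x$ may be unbounded, we work with formal series and require no convergence.

Let $\mathcal K$ be the field of formal Laurent series in $t$ whose coefficients are meromorphic functions of $\alpha\in\mathbb C$. Given vectors $\mu_0,\mu_1,\ldots\in\mathbb C^d$, define

$$
F=\sum_{k\ge0}\mu_k\,\sigma^{(k)}(\alpha)\frac{t^k}{k!}\in\mathcal K^d,\qquad
C(z)=\sum_{k\ge0}(-1)^k\mu_kz^{-k-1}\in\mathbb C((1/z))^d . \tag{5}
$$

When $\mu_k=E(gu^k)$, these are the expansions of $E\{g\,\sigma(\alpha+tu)\}$ and $E\{g/(z+u)\}$.

**Proposition 4.** *Suppose that $c^\top C$ is not a rational function for any non-zero $c\in\mathbb C^d$. Then $F_1,\dots,F_d$ are algebraically independent over $\mathbb C$.*

The statement has the shape of the Ostrowski–Kolchin theorem on integrals (Kolchin, 1968), and the poles of the sigmoid have been used before to identify neural networks (Fefferman, 1994). Here we use a pole to lower the degree of a supposed relation.

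*Proof.* **Splitting at a pole.** The function $\sigma$ has simple poles, with residue one, at the odd multiples $\omega$ of $\pi i$. Call an element of $\mathcal K$ *regular at $\omega$* if all its coefficients are holomorphic there. Let $\mathcal R$ be the ring of elements that are regular at all but finitely many of these poles.

Put $z_\omega=(\alpha-\omega)/t$. Separating the term $1/(\alpha-\omega)$ from $\sigma$ gives

$$
F=H_\omega+\Phi_\omega,\qquad \Phi_\omega=t^{-1}C(z_\omega).
$$

Here $H_\omega$ is regular at $\omega$. The entries of $\Phi_\omega$ are regular at every other pole, and so lie in $\mathcal R$.

**Transferring a linear relation.** Let $B_1,\dots,B_l$ be regular at $\omega$, and let $c_1,\dots,c_l\in\mathbb C((1/z))$. We claim that, for every $\mathbb C(z)$-linear map $\ell:\mathbb C((1/z))\to\mathbb C(z)$,

$$
\sum_iB_i\,c_i(z_\omega)=0\quad\Longrightarrow\quad\sum_iB_i\,\ell(c_i)(z_\omega)=0. \tag{6}
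$$

Suppose first that the $c_i$ are linearly independent over $\mathbb C(z)$. Expand $B_i$ in powers of $t$ and $\alpha-\omega$. The exponents of $t$ are bounded below and those of $\alpha-\omega$ are non-negative. The part of total degree $j$ is therefore $t^jB_{ij}(z_\omega)$, where $B_{ij}$ is a polynomial. Every term of $c_i(z_\omega)$ has total degree zero. Hence $\sum_iB_{ij}c_i=0$ for every $j$, and all the $B_i$ vanish.

In general, write $c_i=\sum_j\gamma_{ij}c_j'$, with the $c_j'$ linearly independent and scaled so that the $\gamma_{ij}$ are polynomials. The first case gives $\sum_iB_i\gamma_{ij}(z_\omega)=0$ for every $j$. Multiplying by $\ell(c_j')(z_\omega)$ and summing proves (6).

**Lowering the degree.** Suppose that $P(F)=0$ for a non-zero $P\in\mathcal R[Y_1,\dots,Y_d]$. Choose $P$ of least total degree $N\ge1$, and let $P_N$ be its part of degree $N$. By Euler's identity,

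$$
V=\Big\{v\in\mathbb C^d:\ \sum_jv_j\,\partial_jP_N=0\Big\}
$$

is a proper subspace. Choose $c\ne0$ with $c^\top v=0$ for all $v\in V$.

By hypothesis, $1$ and $c^\top C$ are linearly independent over $\mathbb C(z)$. There is therefore a map $\ell$ with $\ell(1)=0$ and $\ell(c^\top C)\ne0$. Multiplying $\ell$ by a polynomial, we may assume that $\ell(C^\nu)$ is a polynomial for every multi-index with $|\nu|\le N$.

Let $\omega$ be any pole at which the coefficients of $P$ are regular. Taylor's formula gives

$$
0=P(H_\omega+\Phi_\omega)=\sum_{|\nu|\le N}\frac{t^{-|\nu|}}{\nu!}\,\partial^\nu P(H_\omega)\,C^\nu(z_\omega).
$$

Apply (6). The term $\nu=0$ disappears, and we obtain $P_\omega(F)=0$, where

$$
P_\omega(Y)=\sum_{1\le|\nu|\le N}\frac{t^{-|\nu|}}{\nu!}\,\ell(C^\nu)(z_\omega)\,\partial^\nu P(Y-\Phi_\omega).
$$

This polynomial has coefficients in $\mathcal R$ and degree at most $N-1$. By the choice of $P$ it is zero. Its part of degree $N-1$ gives

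$$
\sum_j\ell(C_j)(z_\omega)\,\partial_jP_N=0 .
$$

This holds at infinitely many distinct points $z_\omega$ of the field $\mathcal K$, so it holds as a polynomial identity in $z$. Every coefficient of the vector polynomial $(\ell(C_j))_{j\le d}$ thus lies in $V$. It follows that $\ell(c^\top C)=0$, a contradiction. Since $\mathbb C\subset\mathcal R$, the proposition follows. ∎

### 4.2 Proof of the classification

We first describe the relations that the spaces $L(b)$ force on the path. We then use Proposition 4 to show that there are no others.

**Step 1: the forced relations.** Among the generators of $L(b)$, choose $v_1(b),\dots,v_r(b)$ that are independent at some $b$. They are homogeneous polynomial maps, so they form a basis of $L(b)$ on a dense open cone $\mathcal B$.

Let $I\subset\mathbb R[q,s,b]$ be the ideal of polynomials that vanish whenever $b\in\mathcal B$ and $s\in L(b)$. It has three properties.

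(a) It is the kernel of the substitution $s=\sum_j\gamma_jv_j(b)$ into $\mathbb R[q,\gamma_1,\dots,\gamma_r,b]$, and so is prime. By Cramer's rule the quotient has fraction field $\mathbb R(q,\gamma_1,\dots,\gamma_r,b)$, of transcendence degree $1+r+p$.

(b) It is graded by degree in $b$, because $L(tb)=L(b)$ for $t\neq0$.

(c) It meets $\mathbb R[q,s]$ only in zero, because $b\in L(b)$.

Put $\mathbb F=\mathbb R(q,s)$. Then $\mathbb F[b]/I\mathbb F[b]$ is a graded domain, generated in degree one, of transcendence degree $r$ over $\mathbb F$. Let $h(k)$ be the dimension of its part of degree $k$. By the Hilbert–Serre theorem, $h$ is eventually a polynomial of degree $r-1$. Also, $I=0$ exactly when $r=p$.

**Step 2: expansion at an infinite penalty.** With $\tau=1/\lambda$, equations (1) become

$$
E\,\sigma(\alpha+\beta^\top x)=q,\qquad \beta=\tau\big[s-E\{x\,\sigma(\alpha+\beta^\top x)\}\big]. \tag{7}
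$$

At $\tau=0$ the solution is $(\operatorname{logit}q,0)$, and the Jacobian is $\operatorname{diag}\{q(1-q),I_p\}$. There is thus a smooth, locally unique solution $\beta(\tau;q,s)$ near $\{0\}\times(0,1)\times\mathbb R^p$.

Every $\sigma^{(k)}(\operatorname{logit}q)$ is a polynomial in $q$. Repeated differentiation of (7) therefore shows that the Taylor coefficients of $\beta$ in $\tau$ are polynomials in $q$, $s$ and $1/\{q(1-q)\}$.

Let $Q\in\mathbb R[q,s,b]$ be homogeneous of degree $k$ in $b$. Call $Q$ *flat* if all Taylor coefficients of $Q\{q,s,\beta(\tau;q,s)\}$ at $\tau=0$ vanish, for all $(q,s)$.

**Step 3: elements of $I$ vanish on every path and are flat.** By (4), the vector $E\{x\sigma(\alpha+\beta^\top x)\}+\lambda\beta$ lies in $L(\beta)$. Hence, for $Q\in I$,

$$
Q\big[E\sigma(\alpha+\beta^\top x),\ E\{x\sigma(\alpha+\beta^\top x)\}+\lambda\beta,\ \beta\big]=0
$$

for all real $\alpha,\lambda$ and all $\beta\in\mathcal B$. By continuity the identity holds for all $\beta$. Both claims follow.

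**Step 4: flat polynomials lie in $I$.** Fix $b\in\mathcal B$ and put $u=b^\top x$. Let $a_1,\dots,a_{r-1}$ be an orthonormal basis of $L(b)\cap b^\perp$. For real $\alpha$ and $\gamma>0$, define

$$
q(t)=E\sigma(\alpha+tu),\qquad s(t)=\gamma b+\sum_{j=1}^{r-1}a_j\,E\{a_j^\top x\,\sigma(\alpha+tu)\}.
$$

Since $E\{x\sigma(\alpha+tu)\}\in L(b)$, we have

$$
s(t)-E\{x\sigma(\alpha+tu)\}=\gamma(t)\,b,
$$

where $\gamma(t)$ is smooth and $\gamma(0)=\gamma$. Thus $(\alpha,tb)$ solves (7) with data $q(t),s(t)$ and $\tau=t/\gamma(t)$. By local uniqueness, $\beta\{t/\gamma(t);q(t),s(t)\}=tb$ for small $t$.

If $Q$ is flat, then $Q\{q,s,\beta(\tau;q,s)\}=O(|\tau|^N)$ for every $N$, locally uniformly in $(q,s)$. It follows that $t^kQ\{q(t),s(t),b\}$ vanishes to infinite order at $t=0$.

In (5), take $\mu_l=E\{(1,a_1^\top x,\dots,a_{r-1}^\top x)^\top u^l\}$, and label the components of $F$ as $F_0,\dots,F_{r-1}$. We have shown that

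$$
Q\Big(F_0,\ \gamma b+\sum_{j\ge1}F_ja_j,\ b\Big)=0 \tag{8}
$$

as a formal series in $t$, for every real $\alpha$. Its coefficients are meromorphic in $\alpha$, so (8) holds in $\mathcal K$.

We next verify the hypothesis of Proposition 4. Suppose that $B(z)\,c^\top C(z)$ is a polynomial for some non-zero polynomial $B$. Put $g=c_0+\sum_jc_ja_j^\top x$. The coefficients of the negative powers of $z$ give $E\{gB(-u)u^l\}=0$ for all $l\ge0$. By (M), $B(-u)E(g\mid u)=0$. Since $u$ has a density, $E(g\mid u)=0$.

Taking expectations gives $c_0=0$. By (4), the real and imaginary parts of $\sum_jc_ja_j$ are then orthogonal to $L(b)$. They also belong to $L(b)$, so $c=0$.

The $F_j$ are therefore algebraically independent, and (8) remains true when they are replaced by arbitrary numbers. As $\gamma>0$ was arbitrary, $Q(q,s,b)=0$ for all $q$ and all $s\in L(b)$. Hence $Q\in I$.

**Step 5: specializing the parameter.** Consider the linear map that takes a form of degree $k$ in $b$ to the Taylor coefficients of its value at $\beta(\tau;q,s)$. By Step 2, its matrix has entries in $\mathbb F$. By Steps 3 and 4, after clearing denominators, its kernel over $\mathbb F$ is the part of degree $k$ of $I\mathbb F[b]$. Its rank over $\mathbb F$ is therefore $h(k)$.

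The number $d_k(\theta_0)$ is the rank of the array $(\beta_\lambda^\nu)$, indexed by $\lambda>0$ and $|\nu|=k$. Equivalently, it is the codimension of the space of forms of degree $k$ that vanish on the path. Such forms have zero Taylor coefficients. So $d_k\ge h(k)$ off the zero set of a non-zero minor of order $h(k)$.

Conversely, choose a basis of the kernel consisting of elements of $I$. Off another algebraic hypersurface in $(q,s)$, it specializes to linearly independent forms. These vanish on the path by Step 3, so $d_k\le h(k)$ there.

Let $\mathcal N$ be the preimage, under $\theta_0\mapsto(q,s)$, of the union of these hypersurfaces over all $k$. It is a null set, and $d_k=h(k)$ outside it. The rank $d_k$ is lower semicontinuous in $\theta_0$, so $d_k\le h(k)$ everywhere.

**Step 6: from forms to departures.** This step adapts the argument behind the sharp Cramér–Wold theorem of Cuesta-Albertos et al. (2007).

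If $r=p$ and $\theta_0\notin\mathcal N$, then $I=0$, and the powers $(\beta_\lambda^\top x)^k$ span all forms of degree $k$. A function $g$ as in (i) is orthogonal to every polynomial, and is zero by (M).

If $r<p$, then $I\neq0$. For every $\theta_0$, the bound $d_k\le h(k)$ then gives a non-zero form $Q(b)$ that vanishes on the path, and by continuity at $\beta_0$. Squaring if necessary, we take its degree $k$ to be at least two.

Let $\phi\ne0$ be smooth, with compact support in a ball on which $f$ is bounded below. Put

$$
e=\varepsilon\,Q(\partial)\phi/f
$$

on that ball and $e=0$ elsewhere. This function is bounded, and it is non-zero because the Fourier transform of $ef$ is non-zero. For small $\varepsilon>0$, the risk $m=\pi_0+e$ takes values in $(0,1)$. Since $k\ge2$, we have $E(\tilde xe)=0$, so its pseudo-true parameter is $\theta_0$.

Let $\rho_b$ be the density of the image of $\phi(x)\,dx$ under $x\mapsto b^\top x$. Integration by parts gives

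$$
E[e1\{b^\top x\le c\}]=\varepsilon\,Q(b)\,\rho_b^{(k-1)}(c). \tag{9}
$$

The right-hand side vanishes at every $b=\beta_\lambda$, which proves (ii). ∎

## 5 An omnibus test from a single penalty

### 5.1 Level and consistency

Propositions 1 and 2 show that, when $r=p$ and $\theta_0\notin\mathcal N$, some cell of the table detects any given departure. For bounded covariates there is no need to search for the cell.

Alongside (2) we consider the statistic that uses every cut-point,

$$
T_n(\lambda)=\sup_c\big|R_n(\{x:\hat\beta_\lambda^\top x\le c\})\big| .
$$

At $\lambda=0$ it is the supremum of the residual process of Stute and Zhu (2002).

**Proposition 5.** *Let $x$ and $f$ be bounded, let $\lambda_n\to0$, and let $G=\lceil n^\delta\rceil$ with $0<\delta\le1/5$. Consider the test that refers $S_n(\lambda_n,G)$ to $\chi^2_{G-2}$.*

*(a) If the logistic model is correct, the rejection probability tends to the nominal level. Under the model and under contiguous alternatives, $T_n(\lambda_n)-T_n(0)\to0$ in probability.*

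*(b) Suppose that $r=p$ and $n^\epsilon\lambda_n\to\infty$ for every $\epsilon>0$. Against every non-logistic risk with $\theta_0\notin\mathcal N$, the rejection probability tends to one and $T_n(\lambda_n)\to\infty$ in probability.*

*(c) Suppose that $\lambda_n=O(n^{-\epsilon})$ for some $\epsilon>0$. For every $\theta_0$ there is a non-logistic risk, with that pseudo-true parameter, against which the rejection probability tends to the nominal level.*

The choice $\lambda_n=1/\log n$ satisfies (b), while the classical test falls under (c). By (a), the statistic $T_n$ gains its consistency with no change to its null limit or its local power.

*Proof.* (a) Both $\hat\beta_{\lambda_n}$ and $\hat\beta_0$ converge to $\beta_0\ne0$. The half-spaces they define at a common cut-point therefore differ by a set whose probability tends to zero, uniformly in the cut-point. Expansion (3) and the equicontinuity of $Z_n$ give the claim about $T_n$ under the model. Contiguity extends it.

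Let $A_g$ be the population groups at $\lambda_n$, and put $v_g=E(w1_{A_g})\asymp1/G$. The index has a uniformly bounded density, $x$ is bounded, and $\hat\beta_{\lambda_n}-\beta_{\lambda_n}=O_p(n^{-1/2})$. Empirical and true probabilities of half-spaces differ by $O_p(n^{-1/2})$ uniformly. Hence

$$
\max_g\Pr(x\in\hat A_g\triangle A_g)=O_p(n^{-1/2}).
$$

For a bounded Vapnik–Chervonenkis class, the expected supremum of the empirical process over functions of second moment at most $\eta\le 1/2$ is $O[\{\eta\log(1/\eta)\}^{1/2}+n^{-1/2}\log(1/\eta)]$ (van der Vaart and Wellner, 2011). Thus

$$
\max_g|Z_n(\hat A_g)-Z_n(A_g)|=O_p(n^{-1/4}\log n).
$$

The denominators in (2) equal $nv_g\{1+O_p(Gn^{-1/2})\}$, uniformly in $g$.

Let $\xi_g=v_g^{-1/2}Z_n(A_g)$, and let $U$ have rows $v_g^{-1/2}E(w\tilde x1_{A_g})^\top$. By (3), the vector of standardized grouped residuals is

$$
\xi-U\,n^{1/2}(\hat\theta_0-\theta_0),
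$$

up to an error of Euclidean norm $O_p(Gn^{-1/4}\log n+G^{3/2}n^{-1/2})=o_p(1)$. We have $\|U\|=O(1)$, $U^\top\xi=O_p(1)$ and $\|\xi\|=O_p(G^{1/2})$. Therefore

$$
S_n=\|\xi\|^2+o_p(G^{1/2}).
$$

The vector $\xi$ is a normalized sum of independent, identically distributed, centred vectors with identity covariance and norm $O(G^{1/2})$. Bentkus (2003) bounds the error of the normal approximation on convex sets by a constant times $G^{1/4}n^{-1/2}$ times the third moment of the norm. Here that bound is $O(G^{7/4}n^{-1/2})\to0$. Hence $(S_n-G)/(2G)^{1/2}$ is asymptotically standard normal. The same standardization of $\chi^2_{G-2}$ has the same limit, which proves (a).

(b) Put $D(b)=\sup_c|E[e1\{b^\top x\le c\}]|$. By Proposition 2 and (M), there is a $j$ for which $\psi(\lambda)=E\{e(\beta_\lambda^\top x)^j\}$ is not identically zero.

Since $x$ is bounded, equations (1) are real-analytic. The implicit function theorem makes $\psi$ analytic on a neighbourhood of $[0,\infty)$, so it has a finite order $k\ge0$ at zero. Integration by parts over the bounded range of the index bounds $|\psi(\lambda)|$ by a constant times $D(\beta_\lambda)$. Thus, for some $c_0>0$ and all small $\lambda>0$,

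$$
D(\beta_\lambda)\ge c_0\lambda^k. \tag{10}
$$

The function $D$ is Lipschitz near $\beta_0$. With probability tending to one, $D(\hat\beta_{\lambda_n})\ge c_0\lambda_n^k/2$, and (3) gives $T_n(\lambda_n)\to\infty$.

With probability tending to one, every $\hat A_g$ also has probability at most $2/G=o(\lambda_n^k)$. Since $|e|\le1$, some half-space $H=\hat A_1\cup\dots\cup\hat A_g$ then has $|E(e1_H)|\ge c_0\lambda_n^k/3$. The denominators in (2) sum to at most $n/4$, so the Cauchy–Schwarz inequality gives $S_n\ge4R_n(H)^2$. By (3), this is at least of order $n\lambda_n^{2k}$, whereas the critical value is $O(n^{1/5})$.

(c) Choose $a\ne0$ orthogonal to $\beta_0$, and use the departure of Step 6 with $Q(b)=(a^\top b)^k$. By (9), $E(e1_A)=O(|a^\top b|^k)$, uniformly over slabs $A$ with normal $b$ near $\beta_0$. The same bound holds for $E\{e(1-2\pi_0)1_A\}$, because $\pi_0$ is constant along $a$ and can be absorbed into $\phi$.

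Both $a^\top\beta_{\lambda_n}$ and $a^\top\hat\beta_{\lambda_n}$ are $O_p(\lambda_n+n^{-1/2})$. For large $k$, the two expectations are therefore $O_p(n^{-2})$ on all population and sample groups. The first term of (3) is then negligible. Since

$$
E\{(y-\pi_0)^2\mid x\}=w+e(1-2\pi_0),
$$

the covariance of $\xi$ is $I_G+O(n^{-1})$ in operator norm. Standardizing $\xi$ changes $\|\xi\|^2$ by $o_p(1)$, and the argument of (a) gives the same limit for $S_n$. ∎

Inequality (10) explains the condition on the penalty. Each departure emerges at some finite power of $\lambda$, and part (c) shows that no one power serves for all departures.

### 5.2 Comparison with projection tests

Omnibus tests built from projections are not new. They have obtained their directions in three ways.

(a) Bierens (1990) and Escanciano (2006) use a set of directions of full dimension. The appeal to analyticity in (10) follows Bierens.

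(b) Cuesta-Albertos et al. (2019) show that a direction drawn at random almost surely suffices. Tan et al. (2026) develop projected residual processes for sparse high-dimensional models.

(c) Guo et al. (2016) and Tan et al. (2018) estimate further directions by sufficient dimension reduction. They thereby combine one-dimensional behaviour under the null with omnibus consistency.

The ridge path is none of these. It is a single curve, determined by $q$, $s$ and the covariate law, and it is the same for all departures that share $\theta_0$. For $p\ge3$ its directions form a null set, so results about almost every direction say nothing about it.

The closest general results are those of Lin and Pinkus (1993) and Cuesta-Albertos et al. (2007). They show that a set of directions suffices, for approximation and for identification respectively, exactly when no non-zero form vanishes on it. What Propositions 2 and 4 add is the determination of those forms for the logistic ridge path.

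## 6 Discussion

Shrinkage acts on a grouped test in two ways. It displaces the expected counts, and that effect must be removed. It also turns the index, and that effect can be kept. When the covariate law has full index rank, the turning exposes every departure at almost every parameter value.

Three limitations remain.

(a) The dimension is fixed, and statistic (2) uses the maximum likelihood estimate. Our results do not cover the glaucoma data of Ebrahim (2026), for which that estimate does not exist.

(b) The consistency is pointwise. We give no uniform control of $c_0$ or $k$ in (10), and we report no simulations. For covariates close to Gaussian, the additional signal may be very small. An analyst who suspects a particular interaction should test it directly.

(c) The set $\mathcal N$ corresponds to a countable union of algebraic hypersurfaces in $(q,s)$. We do not know whether finitely many suffice.

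A table of corrected $p$-values across penalties should therefore be read as a collection of different tests. When its rows disagree, the cause may be misfit that one index averages away and another does not.

## References

Bentkus, V. (2003). On the dependence of the Berry–Esseen bound on dimension. *Journal of Statistical Planning and Inference*, **113**, 385–402.

Bierens, H.J. (1990). A consistent conditional moment test of functional form. *Econometrica*, **58**, 1443–1458.

Cuesta-Albertos, J.A., Fraiman, R. and Ransford, T. (2007). A sharp form of the Cramér–Wold theorem. *Journal of Theoretical Probability*, **20**, 201–209.

Cuesta-Albertos, J.A., García-Portugués, E., Febrero-Bande, M. and González-Manteiga, W. (2019). Goodness-of-fit tests for the functional linear model based on randomly projected empirical processes. *The Annals of Statistics*, **47**, 439–467.

Eaton, M.L. (1986). A characterization of spherical distributions. *Journal of Multivariate Analysis*, **20**, 272–276.

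Ebrahim, E.K. (2026). Shrinkage invalidates the Hosmer–Lemeshow test: goodness of fit for penalized logistic regression, with an application to glaucoma diagnosis. arXiv:2609.06413.

Ebrahim, E.K., El-Kotory, A. and Hussein, O.A.E. (2026). One goodness-of-fit test is not enough: error-controlled localization of misfit in logistic risk models. arXiv:2610.15649.

Escanciano, J.C. (2006). A consistent diagnostic test for regression models using projections. *Econometric Theory*, **22**, 1030–1051.

Fefferman, C. (1994). Reconstructing a neural net from its output. *Revista Matemática Iberoamericana*, **10**, 507–555.

Guo, X., Wang, T. and Zhu, L. (2016). Model checking for parametric single-index models: a dimension reduction model-adaptive approach. *Journal of the Royal Statistical Society, Series B*, **78**, 1013–1035.

Hosmer, D.W. and Lemeshow, S. (1980). Goodness of fit tests for the multiple logistic regression model. *Communications in Statistics – Theory and Methods*, **9**, 1043–1069.

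Kolchin, E.R. (1968). Algebraic groups and algebraic dependence. *American Journal of Mathematics*, **90**, 1151–1164.

le Cessie, S. and van Houwelingen, J.C. (1991). A goodness-of-fit test for binary regression models, based on smoothing methods. *Biometrics*, **47**, 1267–1282.

Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. *The Annals of Statistics*, **17**, 1009–1052.

Lin, V.Ya. and Pinkus, A. (1993). Fundamentality of ridge functions. *Journal of Approximation Theory*, **75**, 295–311.

Marcinkiewicz, J. (1939). Sur une propriété de la loi de Gauss. *Mathematische Zeitschrift*, **44**, 612–618.

Stute, W. and Zhu, L.-X. (2002). Model checks for generalized linear models. *Scandinavian Journal of Statistics*, **29**, 535–545.

Tan, F., Tang, S. and Zhu, L. (2026). Asymptotic distribution-free tests for ultra-high dimensional parametric regressions via projected empirical processes and $p$-value combination. arXiv:2601.00541.

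Tan, F., Zhu, X. and Zhu, L. (2018). A projection-based adaptive-to-model test for regressions. *Statistica Sinica*, **28**, 157–188.

Van Calster, B., Nieboer, D., Vergouwe, Y., De Cock, B., Pencina, M.J. and Steyerberg, E.W. (2016). A calibration hierarchy for risk models was defined: from utopia to empirical data. *Journal of Clinical Epidemiology*, **74**, 167–176.

van der Vaart, A. and Wellner, J.A. (2011). A local maximal inequality under uniform entropy. *Electronic Journal of Statistics*, **5**, 192–203.
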